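# Exact Conditions for Learning in Computationally Efficient Sampled Fictitious Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computationally Efficient Sampled Fictitious Play (CESFP) estimates expected utilities by a running average of samples, taken with weights $\rho_t$. Swenson, Kar and Xavier proved that it learns Nash equilibria in potential, zero-sum and generic $2\times m$ games when $\sum_t\rho_t^2<\infty$ and $t\rho_t\to\infty$. This paper replaces their hypothesis by a necessary and sufficient one. For nonincreasing weights, learning holds if and only if $\rho_t\to0$ and $t\rho_t\to\infty$. For arbitrary weights, three explicit conditions characterize learning when best responses may have a vanishing tolerance. As a consequence, $f(T)\log T\log\log T$ samples in the first $T$ rounds suffice for any $f\to\infty$, in place of $T$ samples, and no choice of weights does better. Finally, in almost every potential game the condition $t\rho_t\to\infty$ can be dropped. There CESFP converges with $\rho_t=c/t$, and even with $\rho_t=1/(t\log t)$, although these weights fail almost surely in matching pennies.

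## I. Introduction

Learning algorithms let interacting agents reach an equilibrium through repeated local decisions. In Fictitious Play (FP) [2], each agent best responds to the empirical distributions of the others. FP learns Nash equilibria in potential games [3], but the expected utilities it needs are sums with exponentially many terms in the number of players.

Sampled FP [4] estimates these sums from more than $\sqrt t$ fresh samples in round $t$. The CESFP algorithm of Swenson, Kar and Xavier [1] draws one sample per round and mixes it into the previous estimate with weight $\rho_t$. Their theorem makes two demands on the weights. Square summability makes the sampling error vanish, and the condition $t\rho_t\to\infty$ makes the estimate move faster than its target.

This paper determines what is actually required. It makes three contributions.

1. Theorem 2 characterizes the weights for which the conclusion of [1] holds. It covers weights so large that the estimation error does not tend to zero.
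2. Theorem 3 shows that sampling may be skipped in almost all rounds, and finds the exact threshold for the total number of samples.
3. Theorem 4 shows that almost every potential game needs no separation of time scales. Theorem 5 shows that matching pennies does.

Related work has relaxed similar hypotheses. Standard exponential bounds [7] allow square summability to be replaced by $\rho_t\log t\to0$, and we claim no novelty for that range. The CESFP estimator also appears in stochastic Frank–Wolfe methods. The almost sure result of [8] concerns convex objectives and assumes both square summability and separated time scales, while [9] adds a bias correction to the estimator. Single-time-scale averaging is analyzed in [10], [11] for proximal steps, which, unlike best responses, are continuous in the estimate.

Several ideas are borrowed. As in [1], sufficiency is reduced to the theory of weakened FP [5], [6]. Condition A.4 below is modeled on Prokhorov's criterion for the strong law [14], and its analysis splits a random sum into large and small coefficients as in [15]. The Lyapunov function of Section V is a time-varying form of one that Chen, Liu, Liang and Liu [12] used for the deterministic Lion dynamics; functions of the same type occur in [10], [11]. The use of critical values in that section follows [13].

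Section II fixes notation and Section III recalls CESFP. Section IV treats general weights, and Section V removes the separation of time scales. Section VI gives examples and Section VII concludes. Supporting lemmas are proved in the appendix.

## II. Preliminaries

A finite game $\Gamma$ has players $i=1,\dots,n$, action sets $Y_i$ and utilities $u_i:Y\to\mathbb R$, where $Y=\prod_iY_i$. Let $\Delta_i$ be the simplex of mixed strategies of player $i$, and identify actions with its vertices. Put $\Delta^n=\prod_i\Delta_i$, and let $U_i$ be the multilinear extension of $u_i$. Define
$$D(p)=\big(U_i(\alpha,p_{-i})\big)_{i\le n,\ \alpha\in Y_i},\qquad h(v)=\max_{p\in\Delta^n}\langle p,v\rangle .$$
The set of Nash equilibria is $NE=\{p:\langle p,D(p)\rangle=h(D(p))\}$. Norms and distances $d(\cdot,\cdot)$ are Euclidean. The letter $K$ denotes constants that depend only on the game.

The game has a *potential* $\phi:Y\to\mathbb R$ if each $u_i-\phi$ is independent of the action of player $i$. The multilinear extension $\Phi$ of $\phi$ then satisfies
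$$\Phi(p')-\Phi(p)=\langle p'-p,D(p)\rangle+O(\|p'-p\|^2).\tag{1}$$
Let $\mathcal G$ be the class treated in [1]: potential games, two-player zero-sum games and generic $2\times m$ games.

### A. Repeated Play

Let $a(t)$ be the joint action in round $t$, and let $q(t)=\frac1t\sum_{s\le t}a(s)$ be the empirical distribution. A process *learns* if $d(q(t),NE)\to0$ almost surely (a.s.).

We use the following result of Leslie and Collins [5, Corollary 5]. A gap in its proof is closed in [6, Section 4.4].

**Proposition 1.** *Let $\Gamma\in\mathcal G$, and let $p(l),b(l)\in\Delta^n$ satisfy $p(l+1)=p(l)+\gamma_l(b(l)-p(l))$, where $\gamma_l\in(0,1]$, $\gamma_l\to0$ and $\sum\gamma_l=\infty$. If $h(D(p(l)))-\langle b(l),D(p(l))\rangle\to0$, then $d(p(l),NE)\to0$.*

## III. Computationally Efficient Sampled FP

### A. CESFP Algorithm

Fix deterministic weights $\rho_t\in[0,1]$. The vector $v(t)$ collects the players' estimates of $D(q(t))$.

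*Initialize*

(i) Choose any $a(1)$ and set $v(0)=0$.

*Iterate* ($t\ge1$)

(ii) Draw $a^*(t)$ from the product distribution $q(t)$ and set
$$v(t)=(1-\rho_t)v(t-1)+\rho_tD(a^*(t)).\tag{2}$$

(iii) Each player $i$ picks $a_i(t+1)\in\arg\max_{\alpha\in Y_i}v_{i\alpha}(t)$, with arbitrary tie-breaking.

When $\rho_t=0$, no sample is needed. As in [5], we call a process *weakened* if the maximum in (iii) need only be attained within a tolerance $\epsilon_t\to0$. The algorithm of [1] is the *exact* case $\epsilon_t\equiv0$.

Let $\mathcal F_t$ be the history up to and including the choice of $a(t+1)$. Then $\xi_t=D(a^*(t))-D(q(t))$ is a martingale difference sequence, and $\|\xi_t\|\le B$ for some constant $B>0$.

### B. Known Convergence Result

**A.1.** $0<\rho_t\le1$, $\sum_t\rho_t^2<\infty$ and $t\rho_t\to\infty$.

**Theorem 1** ([1, Theorem 2]). *Under A.1, every exact CESFP process learns in every $\Gamma\in\mathcal G$.*

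## IV. CESFP with General Weights

### A. Setup

Define
$$P_{t,s}=\prod_{r=s+1}^t(1-\rho_r),\qquad w_{t,s}=\rho_sP_{t,s}=P_{t,s}-P_{t,s-1}\quad(1\le s\le t),$$
and put $w_{t,s}=0$ for $s>t$. By (2), $v(t)=\sum_sw_{t,s}D(a^*(s))$. Let $V_t=\sum_sw_{t,s}^2$.

For the block $I_j=\{2^j,\dots,2^{j+1}-1\}$, put
$$\mu_j(s)=2^{-j}\sum_{t\in I_j}w_{t,s},\qquad k_j(\epsilon)=\min\{|S|:S\subseteq I_j,\ \mu_j(S)\ge\epsilon\},$$
with $\min\emptyset=\infty$. The measure $\mu_j$ has mass at most one. The number $k_j(\epsilon)$ counts how many samples are needed to control a share $\epsilon$ of the estimates used during $I_j$.

**A.2.** For every $\theta\in(0,1)$, $\sum_{\theta t<s\le t}\rho_s\to\infty$ as $t\to\infty$.

**A.3.** $\frac1T\sum_{t\le T}V_t\to0$.

**A.4.** For every $\epsilon>0$, $\sum_j2^{-k_j(\epsilon)}<\infty$.

Condition A.2 implies
$$\sum_t\rho_t=\infty,\qquad P_{t,\lfloor\theta t\rfloor}\to0,\qquad\mu_j(I_j)=1-2^{-j}\sum_{t\in I_j}P_{t,2^j-1}\to1.\tag{3}$$

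### B. Discussion

Condition A.2 says that old samples are forgotten. Condition A.3 says that the variance is small in most rounds. Condition A.4 prevents a few unlucky samples from spoiling infinitely many blocks. All three follow from A.1, by Lemma 2.

The proof in [1] shows that $v(t)-D(q(t))\to0$. This can be false under A.2–A.4. For example, take $\rho_t=1/\log\log t$ in matching pennies. Runs of $(\log\log t)^2$ identical samples occur infinitely often, and each run takes over the estimate. We therefore control the time average of the error.

### C. Main Result

**Theorem 2.** *Let $\{\rho_t\}$ be any sequence in $[0,1]$.*

*(i) If A.2–A.4 hold, then every weakened CESFP process, and so every exact one, learns in every $\Gamma\in\mathcal G$.*

*(ii) If any of A.2–A.4 fails, then some weakened CESFP process does not learn in some $2\times2$ or $2\times3$ zero-sum game.*

*(iii) The process in (ii) can be taken exact if A.2 holds or if $\{\rho_t\}$ is nonincreasing.*

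*Proof.* (i) The true loss in round $t+1$ is
$$L_t:=h(D(q(t)))-\langle a(t+1),D(q(t))\rangle\le n\epsilon_t+K\|v(t)-D(q(t))\|.$$
By Lemma 1, $\bar L_T:=\sup_{T'\ge T}\frac1{T'}\sum_{t\le T'}L_t\to0$ a.s. Fix such a path, and set
$$t_1=1,\qquad t_{l+1}=t_l+1+\lfloor t_l\bar L_{t_l}^{1/2}\rfloor .$$
Then $t_{l+1}/t_l\to1$. The average of $L_t$ over $t_l\le t<t_{l+1}$ is at most $(t_{l+1}/t_l)\bar L_{t_l}^{1/2}$, which tends to zero.

Let $b(l)$ be the average of $a(t+1)$ over the same range, and let $\gamma_l=1-t_l/t_{l+1}$. Then
$$q(t_{l+1})=q(t_l)+\gamma_l(b(l)-q(t_l)),$$
with $\gamma_l\to0$ and $\sum\gamma_l=\infty$. Within the range, $\|q(t)-q(t_l)\|\le K\gamma_l$. Hence the loss of $b(l)$ against $q(t_l)$ tends to zero. Proposition 1 gives $d(q(t_l),NE)\to0$, and therefore $d(q(t),NE)\to0$.

(ii) and (iii). If A.2 holds, then A.3 or A.4 fails, and Lemma 4 supplies an exact process that does not learn.

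If $\sum\rho_t<\infty$, take matching pennies, which has no pure equilibrium. When $\rho\equiv0$, constant play is an exact process. Otherwise Lemma 3 applies.

In the remaining case A.2 fails and $\sum\rho_t=\infty$, so Lemma 5 supplies a weakened process. Failure of A.2 also implies $\liminf t\rho_t<\infty$. For nonincreasing weights, Lemma 6 therefore supplies an exact process. ∎

**Corollary 1.** *Let $\{\rho_t\}$ be nonincreasing. Then the conclusion of Theorem 1 holds if and only if $\rho_t\to0$ and $t\rho_t\to\infty$.*

*Proof.* The two limits imply A.2–A.4 by Lemma 2. Conversely, A.2 gives $t\rho_t\ge\sum_{t<s\le2t}\rho_s\to\infty$, and A.3 gives $\rho_t\to0$ because $V_t\ge\rho_t^2$. Now apply Theorem 2. ∎

### D. Number of Samples

Let $\nu(T)=|\{t\le T:\rho_t>0\}|$ be the number of samples drawn through round $T$. Under A.1, $\nu(T)=T$.

When the actions of player $i$ are labeled by numbers, we write $z_i(t)$ for her average action and $\hat z_i(t)=\sum_sw_{t,s}a_i^*(s)$. *Matching pennies* has $Y_i=\{-1,1\}$ and $u_1=-u_2=y_1y_2$. Its only equilibrium is $z=0$. When $Y_1=\{-1,1\}$, we generate the samples of player 1 from independent uniform variables $\omega_s\in[0,1]$:
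$$a_1^*(s)=1\iff\omega_s\le(1+z_1(s))/2.\tag{4}$$

**Theorem 3.** *(i) For every function $f(T)\to\infty$, some weights satisfy A.2–A.4 and $\nu(T)=O(f(T)\log T\log\log T)$.*

*(ii) Consider exact CESFP in matching pennies, with ties resolved in favor of $-1$. If $d(q(t),NE)\to0$ with positive probability, then $\nu(T)/(\log T\log\log T)\to\infty$.*

*Proof.* (i) After decreasing $f$, assume that it is nondecreasing and at most $\log T$. For large $j$, let $b_j$ be a power of two within a factor two of $f(2^j)\log j$. In $I_j$, put $\rho_t=b_j^{-1/2}$ when $2^j/b_j$ divides $t$. Put $\rho_t=0$ in all other rounds. The bound on $\nu(T)$ follows by summing the $b_j$.

A window $(\theta t,t]$ contains a fixed fraction of some block $I_j$, with $j\to\infty$. Its total weight is thus at least a constant times $b_j^{1/2}$, which gives A.2. Since $\rho_t\to0$, we have $V_t\le\sum_sw_{t,s}\rho_s\to0$, which gives A.3. Finally, summing a geometric series gives $\mu_j(s)\le1/b_j$ for $s\in I_j$. So $k_j(\epsilon)\ge\epsilon b_j$, and A.4 holds because $b_j/\log j\to\infty$.

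(ii) Fix $\lambda>1$ and put $t_l=\lfloor\lambda^l\rfloor$. Let $\nu_l$ be the number of sampling rounds in $(t_l,t_{l+1}]$. Let $H_l$ be the event that, in all these rounds, $\omega_s\le1/3$ if $\hat z_1(t_l)\ge0$, and $\omega_s>2/3$ otherwise. Given the history at time $t_l$, this event has probability $3^{-\nu_l}$. Hence the $H_l$ are independent.

Suppose that $z(t)\to0$ and that $H_l$ occurs for a large $l$. By (4), $\hat z_1$ keeps its sign, so player 2 repeats one action throughout $(t_l,t_{l+1}]$. Since $z_2(t)\to0$, this can happen only finitely often. The second Borel–Cantelli lemma therefore gives $C:=\sum_l3^{-\nu_l}<\infty$.

By Jensen's inequality, $l\,3^{-\nu(t_l)/l}\le C$. Thus
$$\liminf_{T\to\infty}\frac{\nu(T)}{\log T\log\log T}\ge\frac1{\log3\,\log\lambda}.$$
Let $\lambda\downarrow1$. ∎

## V. CESFP without Time-Scale Separation

### A. Setup

**A.5.** The weights are positive and nonincreasing, $\rho_t\to0$, and $t^\kappa\rho_t$ is eventually nondecreasing for some $\kappa\in[1,2)$.

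Let $RE\supseteq NE$ be the closed set of *restricted equilibria*: profiles at which each player is indifferent among the actions in her support. In a potential game, these are the critical points of $\Phi$ on the relative interiors of the faces of $\Delta^n$. By Sard's theorem, $\Phi(RE)$ has measure zero.

Moreover, $RE$ is finite for Lebesgue-almost every $\phi\in\mathbb R^Y$ (compare [16]). Indeed, adding $\sum_i\psi_i(y_i)$ to $\phi$ adds an arbitrary linear function to $\Phi$. By Sard's theorem, for almost every $\psi$ all critical points on each face are nondegenerate. They then form a discrete semialgebraic set, which is finite. Fubini's theorem gives the claim.

### B. Discussion

Under A.5 the estimate may move as slowly as $q(t)$, or more slowly. The played actions then need not be approximate best responses, and $\Phi(q(t))$ may decrease. We compensate by subtracting from $\Phi$ the estimated gain from best responding, divided by $t\rho_t$.

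Each switch of action can cost the resulting function an amount of order $1/t$, which is not summable. We avoid this loss by comparing estimates $m$ rounds apart and then letting $m\to\infty$.

### C. Convergence Results

**Theorem 4.** *Let $\Gamma$ be a potential game and assume A.5. For every exact CESFP process, almost surely $\Phi(q(t))$ converges and $d(q(t),RE)\to0$.*

*If also $\sum\rho_t=\infty$ and $RE$ is finite, as it is for almost every potential, then $q(t)$ converges a.s. to a single Nash equilibrium.*

*Proof.* Put $\tilde v_t=v(t)/\rho_t$ and $\theta_t=(1-\rho_t)\rho_{t-1}/\rho_t$. Then
$$\tilde v_t=\theta_t\tilde v_{t-1}+D(a^*(t)),\qquad\langle a(t+1),\tilde v_t\rangle=h(\tilde v_t).\tag{5}$$
Let $\lambda_t=1/t+\rho_t$, $\gamma_t=1-(1-1/t)^2\theta_t$ and $c=(2-\kappa)/2$. For large $t$, A.5 gives $1\le\rho_{t-1}/\rho_t\le(1-1/t)^{-\kappa}$. Hence
$$|1-\theta_t|=O(\lambda_t),\qquad c\lambda_t\le\gamma_t\le2\lambda_t.\tag{6}$$
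Define
$$g_t=\frac{h(\tilde v_t)-\langle q(t),\tilde v_t\rangle}{t}\ge0,\qquad W_t=\Phi(q(t))-g_t,\qquad E_T=\sum_{T\le t<2T}\lambda_tg_t .$$

*Step 1: bounds on $g_t$.* Since $a(t)$ is optimal for $\tilde v_{t-1}$,
$$h(\tilde v_{t-1})-\langle q(t),\tilde v_{t-1}\rangle=(1-1/t)(t-1)g_{t-1}.$$
With (5), this gives $g_t=(1-\gamma_t)g_{t-1}+O(1/t)$. As $\gamma_t\ge c/t$, the sequence $g_t$ is bounded. Also $t\rho_tg_t$ is bounded, because $v(t)$ is. Consequently
$$\lambda_tg_t=O(1/t),\qquad|g_t-g_{t-1}|=O(1/t).\tag{7}$$

*Step 2: $W_t$ almost increases.* We claim that a.s., uniformly in $T\le T'\le2T$,
$$W_{T'}-W_T\ge\frac c2\sum_{T\le t<T'}\lambda_tg_t-o(1)\qquad(T\to\infty).\tag{8}$$
Fix an integer $m$. In this step, $O(\cdot)$ and $o(\cdot)$ may depend on $m$. Let $\Theta_t=\prod_{s=t-m+1}^t\theta_s$ and $\Xi_t=\sum_{s=t-m+1}^t\xi_s$. Since $\theta_t\to1$, (5) gives
$$\tilde v_t-\Theta_t\tilde v_{t-m}=mD(q(t))+\Xi_t+o(1).\tag{9}$$

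For $t-m<s\le t$, the vector $\tilde v_{s-1}$ equals $\tilde v_{t-m}$ times a scalar close to one, plus $O(1)$. Since $a(s)$ is optimal for $\tilde v_{s-1}$, it follows that $h(\tilde v_{t-m})-\langle a(s),\tilde v_{t-m}\rangle=O(1)$. Therefore
$$\langle a(t+1)-q(t),\tilde v_{t-m}\rangle\le h(\tilde v_{t-m})-\langle q(t),\tilde v_{t-m}\rangle=\frac{(t-m)^2}{t}g_{t-m}+O(1/t).$$
We also have $\langle a(t+1)-q(t),\tilde v_t\rangle=tg_t$ and, by (6), for large $t$,
$$\Theta_t(1-m/t)^2=\prod_{s=t-m+1}^t(1-\gamma_s)\le1-\frac{mc}2\lambda_{t-m}.$$
Take the inner product of (9) with $(a(t+1)-q(t))/(mt)$ and use (1). This yields
$$\Phi(q(t+1))-\Phi(q(t))\ge\frac{g_t-g_{t-m}}m+\frac c2\lambda_{t-m}g_{t-m}-\frac{K\|\Xi_t\|}{mt}-o(1/t).$$

Sum over $T\le t<T'$. By (7), the first term sums to $g_{T'}-g_T+o(1)$, and shifting the index in the second costs $o(1)$. For the third, note that $\mathbb E(\|\Xi_t\|\mid\mathcal F_{t-m})\le B\sqrt m$. The strong law for bounded martingale differences, applied in each residue class modulo $m$, gives
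$$\limsup_T\frac1T\sum_{T\le t<2T}\|\Xi_t\|\le B\sqrt m\quad\text{a.s.}$$
So (8) holds up to an error $KB/\sqrt m$. Since $m$ is arbitrary, (8) follows.

*Step 3: if $E_T\to0$ along a sequence of values of $T$, then $g_T\to0$ and $d(q(T),RE)\to0$ along it.* By (7), a value $g_t\ge\epsilon$ with $t\in[T,2T]$ forces $g\ge\epsilon/2$ on a fixed fraction of this interval. Since $\lambda_t\ge1/t$, we conclude that $\max_{T\le t\le2T}g_t\to0$.

Suppose that $q(T)\to p\notin RE$ along a subsequence. Some player $i$ has actions $\alpha,\beta$ in the support of $p_i$ with $\ell(D(p))>0$, where $\ell(v)=v_{i\alpha}-v_{i\beta}$. Choose a small $\delta\in(0,1)$ and put $T'=\lfloor(1+\delta)T\rfloor$. For large $T$ and $T\le t\le T'$, both actions have mass at least $\delta$ in $q_i(t)$, and $\ell(D(q(t)))\ge\delta$.

The first property gives $|\ell(\tilde v_t)|\le tg_t/\delta$. By (5) and (6),
$$\sum_{T<t\le T'}\ell(D(a^*(t)))=\ell(\tilde v_{T'})-\ell(\tilde v_T)+\sum_{T<t\le T'}(1-\theta_t)\ell(\tilde v_{t-1})=O\big(T(g_{T'}+g_T+E_T)\big)=o(T).$$
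By the second property and the strong law for $\xi_t$, the left side is at least $\delta^2T-o(T)$. This is a contradiction.

*Step 4: convergence to $RE$.* Suppose that the bounded sequence $W_t$ does not converge. Choose $w\notin\Phi(RE)$ strictly between its lower and upper limits. By Step 3, there is $\eta>0$ such that, for large $T$, $|W_T-w|\le\eta$ implies $E_T\ge\eta$.

For large $T$, (8) now shows that $W_T\ge w$ implies $W_{2T}\ge w$. Start from a large $T$ with $W_T\ge w$, iterate, and apply (8) between the times $2^kT$. We obtain $\liminf W_t\ge w$, a contradiction.

So $W_t$ converges, and (8) gives $E_T\to0$. By Step 3, $g_t\to0$ and $d(q(t),RE)\to0$. This proves the first assertion.

*Step 5: the limit is Nash.* If $RE$ is finite, then $q(t)$ has a limit $q^*$, since its increments vanish. If $\sum\rho_t=\infty$, then $\sum_sw_{t,s}D(q(s))\to D(q^*)$ and
$$\mathbb E\Big\|\sum_sw_{t,s}\xi_s\Big\|^2\le B^2V_t\le B^2\sum_sw_{t,s}\rho_s\to0 .$$
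By Fatou's lemma, $\liminf_T\frac1T\sum_{t\le T}\|v(t)-D(q^*)\|=0$ a.s. Averaging the inequality
$$\langle a(t+1),D(q^*)\rangle\ge h(D(q^*))-K\|v(t)-D(q^*)\|$$
gives $\langle q^*,D(q^*)\rangle\ge h(D(q^*))$. Thus $q^*\in NE$. ∎

The second assertion can fail if either extra hypothesis is dropped, by Lemmas 3 and 6. The next result shows that it does not extend to zero-sum games, even generic ones.

**Theorem 5.** *Suppose that $\rho_t=O(1/t)$ and $\sum\rho_t=\infty$. For every exact CESFP process in matching pennies, $\mathbb P(d(q(t),NE)\to0)=0$.*

*Proof.* On $\mathbb R^2$, define the bilinear form $\beta(z,z')=2(z_1z_2'-z_2z_1')+\langle z,z'\rangle$. Exact play gives
$$a_1(t)\hat z_2(t-1)=|\hat z_2(t-1)|,\qquad a_2(t)\hat z_1(t-1)=-|\hat z_1(t-1)|.$$
Hence $\beta(a(t),\hat z(t-1))\ge\|\hat z(t-1)\|$. Put
$$Q_t=t\,\beta(z(t),\hat z(t)),\qquad r_t=\|\hat z(t-1)\|+t\rho_t\|z(t)\|^2,\qquad R_t=\sum_{s\le t}r_s .$$
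The recursions for $tz(t)$ and $\hat z(t)$ give
$$Q_t\ge(1-\rho_t)(Q_{t-1}+r_t)+\zeta_t,\qquad\zeta_t=t\rho_t\,\beta(z(t),a^*(t)-z(t)).\tag{10}$$
Here $r_t$ is bounded and predictable, and $\zeta_t$ is a martingale difference with $\zeta_t^2=O(r_t)$. Since $\|a^*(t)\|\ge1$, we have $\|\hat z(t)\|+\|\hat z(t-1)\|\ge\rho_t$, so $R_t\to\infty$. The martingale strong law gives $\sum_{s\le t}\zeta_s=o(R_t)$ a.s.

Suppose that $z(t)\to0$ on such a path. Then $|Q_{t-1}|=o(tr_t)$, and (10) becomes
$$Q_t-Q_{t-1}\ge(1-o(1))r_t+\zeta_t.$$
Thus $Q_t\ge R_t/2$ eventually, and so $R_{t-1}=o(tr_t)$. In particular $R_t\ge(1+2/t)R_{t-1}$ eventually. This contradicts $R_t=O(t)$. ∎

## VI. Examples

The table records whether exact CESFP is guaranteed to learn. The weights are taken positive, nonincreasing and at most one.

| $\rho_t$ for large $t$ | Covered by [1] | Every game in $\mathcal G$ | Almost every potential game |
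|---|---|---|---|
| $1/\log\log t$, or $t^{-b}$ with $0<b\le\frac12$ | no | yes | yes |
| $t^{-b}$ with $\frac12<b<1$ | yes | yes | yes |
| $c/t$, or $1/(t\log t)$ | no | no | yes |
| $t^{-b}$ with $b>1$ | no | no | no |

The last entry follows from Lemma 3, applied to any $2\times2$ coordination game started at a miscoordinated profile.

Condition A.4 is not redundant. In the construction of Theorem 3(i), take $b_j$ of order $\sqrt{\log j}$. Then A.2 and A.3 hold, but learning fails by Theorem 3(ii).

## VII. Conclusions

Conditions A.2–A.4 identify the weights for which CESFP learns, and the total number of samples can be reduced to any order above $\log T\log\log T$. In almost every potential game, the estimate may even move more slowly than the empirical distribution.

One case remains open. For general non-monotone weights that violate A.2, our counterexample uses a vanishing tolerance. We do not know whether an exact counterexample always exists.

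## Appendix

**Lemma 1.** *Under A.2–A.4, $\frac1T\sum_{t\le T}\|v(t)-D(q(t))\|\to0$ a.s., however the actions are chosen.*

*Proof.* Write $v(t)=\sum_sw_{t,s}D(q(s))+M_t$, where $M_t=\sum_sw_{t,s}\xi_s$. We have $\|q(t)-q(s)\|\le K(1-s/t)$. So for every $\theta\in(0,1)$, the first sum is within $K(1-\theta+P_{t,\lfloor\theta t\rfloor})$ of $D(q(t))$. By (3), this bias tends to zero. It remains to show that $2^{-j}\sum_{t\in I_j}\|M_t\|^2\to0$ a.s.

Let $\eta_t=2(1-\rho_t)\langle M_{t-1},\xi_t\rangle$. This is a martingale difference bounded by $2B^2$, and
$$\|M_t\|^2\le(1-\rho_t)\|M_{t-1}\|^2+\rho_t\eta_t+B^2\rho_t^2 .$$
Iterating gives $\|M_t\|^2\le\sum_sw_{t,s}\eta_s+B^2\sum_sw_{t,s}\rho_s$.

Fix $\epsilon\in(0,1)$. By telescoping, the indices with $P_{t,s}\le\epsilon$ have total weight $\sum w_{t,s}\le\epsilon$. For the other indices, $\rho_s\le w_{t,s}/\epsilon$. So $\sum_sw_{t,s}\rho_s\le\epsilon+V_t/\epsilon$. Using A.3 and (3), we get
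$$2^{-j}\sum_{t\in I_j}\|M_t\|^2\le\sum_{s\in I_j}\mu_j(s)\eta_s+B^2\epsilon+o(1).\tag{11}$$

For large $j$, the number $k=k_j(\epsilon)$ is finite by (3) and at least two by A.4. Let $S$ consist of the $k-1$ heaviest points of $I_j$ under $\mu_j$. Then $\mu_j(S)<\epsilon$, so $S$ contributes at most $2B^2\epsilon$ to (11). Every other point of $I_j$ has mass at most $\epsilon/(k-1)$. Hence $\sum_{I_j\setminus S}\mu_j(s)^2\le\epsilon/(k-1)$, and Azuma's inequality gives
$$\mathbb P\Big(\sum_{I_j\setminus S}\mu_j(s)\eta_s>3B^2\sqrt\epsilon\Big)\le e^{-9(k-1)/8}\le2^{1-k}.$$
These probabilities are summable by A.4. So the upper limit of (11) is a.s. at most $3B^2(\epsilon+\sqrt\epsilon)$. Let $\epsilon\downarrow0$ along a sequence. ∎

**Lemma 2.** *A.2–A.4 hold under A.1. They also hold if $\rho_t$ is nonincreasing, $\rho_t\to0$ and $t\rho_t\to\infty$.*

*Proof.* In both cases, $t\rho_t\to\infty$ gives A.2, and $V_t\le\sum_sw_{t,s}\rho_s\to0$ gives A.3.

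Under A.1, put $\sigma_j=\sum_{s\in I_j}\rho_s^2$. Since $\mu_j(s)\le\rho_s$, we have $\mu_j(S)^2\le|S|\sigma_j$ for $S\subseteq I_j$. So $2^{-k_j(\epsilon)}\le1/k_j(\epsilon)\le\sigma_j/\epsilon^2$, which is summable.

In the monotone case, take $j$ large and let $\tau$ be the last round with $\rho_\tau>2^{-j/2}$. We split the terms $2^{-j}w_{t,s}$, $t\in I_j$, into three groups.

- For each $s>\tau$, they sum to at most $\rho_s\le2^{-j/2}$.
- For each $s\le\tau$, those with $t\le\tau$ sum to at most $2^{-j}\sum_{l\ge0}(1-2^{-j/2})^l=2^{-j/2}$.
- All terms with $s\le\tau<t$ together sum to at most $2^{-j}\sum_{t\in I_j,\,t>\tau}P_{t,\tau}\le2^{-j}/\rho_{2^{j+1}}=o(1)$.

Thus $\mu_j(S)\le|S|2^{-j/2}+o(1)$ uniformly in $S$. So $k_j(\epsilon)\ge\epsilon2^{j/2-1}$ for large $j$, which gives A.4. ∎

**Lemma 3.** *Let $0<\sum\rho_t<\infty$, and suppose that each player $i$ has a unique best response $b_i$ to $a_{-i}(1)$. Then, with positive probability, exact CESFP plays $b$ in all large rounds.*

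*Proof.* Each $q_i(t)$ gives mass at least $1/t$ to $a_i(1)$. So for every $T$, with positive probability the first $T$ samples all equal $a(1)$. On this event $v(T)=(1-P_{T,0})D(a(1))$. The factor $1-P_{T,0}$ is bounded away from zero for large $T$. Afterwards $v$ moves by at most $K\sum_{t>T}\rho_t$. For large $T$, this cannot change the maximizers. ∎

**Lemma 4.** *Assume A.2. If every exact CESFP process learns in every $2\times3$ zero-sum game, then A.3 and A.4 hold.*

*Proof.* Fix $\delta\in(0,1/2]$ and a deterministic tie-breaking rule. Let $Y_1=\{-1,1\}$ and $u_1=-u_2$. Let the three actions of player 2 pay her $y_1$, $-y_1$ and $2y_1-\delta$. At equilibrium, $z_1=0$ and the third action is unused.

Player 2 chooses the third action whenever $\hat z_1(t)>\delta$. Learning therefore implies $z_1(t)\to0$ and $\limsup_j2^{-j}\sum_{t\in I_j}\hat z_1(t)^+\le\delta$ a.s.

With $\omega_s$ as in (4), let $\chi_s=1$ if $\omega_s\le(1-\delta)/2$, and $\chi_s=-1$ otherwise. Put $Z_t=\sum_sw_{t,s}\chi_s$. Eventually $\chi_s\le a_1^*(s)$, and $w_{t,s}\to0$ for each fixed $s$. Hence
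$$\limsup_j\,2^{-j}\sum_{t\in I_j}Z_t^+\le\delta\quad\text{a.s.}\tag{12}$$

Define $Z_t^0$ in the same way with threshold $1/2$. It is symmetric, $|Z_t^0|\le1$, and $\mathbb E|Z_t^0-Z_t|\le\delta$. So
$$V_t=\mathbb E(Z_t^0)^2\le2\,\mathbb E(Z_t^0)^+\le2\,\mathbb EZ_t^++2\delta .$$
By (12) and the reverse Fatou lemma, $\limsup_j2^{-j}\sum_{t\in I_j}V_t\le4\delta$. Since $\delta$ is arbitrary, A.3 holds.

Now suppose that A.4 fails at some $\epsilon$, necessarily at most one. Take $\delta=\epsilon/8$. Whenever $k_j=k_j(\epsilon)$ is finite, let $S_j$ consist of the $\lceil k_j/2\rceil$ heaviest points of $I_j$. Then $\mu_j(S_j)\ge4\delta$. Let $H_j$ be the event that
$$\chi_s=1\text{ for all }s\in S_j\qquad\text{and}\qquad\sum_{I_j\setminus S_j}\mu_j(s)\chi_s\ge-2\delta .$$
The last sum has mean at least $-\delta$. Its variance is at most $\sum_s\mu_j(s)^2\le2^{-j}\sum_{t\in I_j}V_t\to0$. So for large $j$,
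$$\mathbb P(H_j)\ge\tfrac12\,4^{-|S_j|}\ge\tfrac14\,2^{-k_j}.$$
The $H_j$ are independent, so infinitely many occur a.s. On $H_j$, (3) gives
$$2^{-j}\sum_{t\in I_j}Z_t=\sum_s\mu_j(s)\chi_s\ge2\delta-o(1),$$
which contradicts (12). ∎

The last two lemmas use the games $\Gamma_\delta^\pm$, with $Y_i=\{0,1\}$, $u_1=y_1(y_2-\delta)$ and $u_2=\pm u_1$. The estimated advantage of action 1 is $\hat z_2(t)-\delta(1-P_{t,0})$ for player 1, and $\pm\hat z_1(t)$ for player 2.

**Lemma 5.** *If $\sum\rho_t=\infty$ and A.2 fails, then some weakened CESFP process does not learn in some $\Gamma_\delta^-$.*

*Proof.* For some $\theta$, infinitely many windows $(\theta t,t]$ have total weight below a fixed constant. For small $\eta$ and large $t$, such a window contains at least a constant times $1/\eta$ disjoint intervals $J_T=(T,(1+\eta)T]$ with $T$ an integer. So there is $C>0$, independent of small $\eta$, such that $\sum_{t\in J_T}\rho_t\le C\eta$ for infinitely many $T$. Call these $T$ admissible. Fix such an $\eta\le\min\{1/2,1/(8C)\}$, and put $\delta=\eta/2$.

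We choose admissible times $T_1<T_2<\cdots$ with disjoint intervals $J_{T_k}$. Player 1 maximizes exactly. Player 2 plays 1 in a round $t\in J_{T_k}$ if $\hat z_1(t-1)\le1/k$. In all other cases she plays 0, which is always a maximizer. This is a weakened process.

Suppose that $T_1,\dots,T_{k-1}$ have been chosen, and run the process with no further interval. Then $z_2(t)=O(1/t)$, so $\mathbb E\hat z_2(t)\to0$. The probability that player 1 plays 1 therefore tends to zero. Hence $\mathbb Ez_1(t)\to0$ and $\mathbb E\hat z_1(t)\to0$.

Now add $J_T$ as the $k$-th interval, and let $T\to\infty$ through admissible values. On $J_T$ we have $z_2(t)\le\eta+o(1)$. So
$$\mathbb E\max_{t\in J_T\cup\{T\}}\hat z_2(t)\le\mathbb E\hat z_2(T)+\sum_{t\in J_T}\rho_t\,\mathbb Ez_2(t)\le C\eta^2+o(1).$$
By Markov's inequality, player 1 plays 0 throughout $J_T$ with probability at least $3/4-o(1)$. On that event, $\hat z_1$ is bounded on $J_T\cup\{T\}$ by
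$$\hat z_1(T)+\sum_{t\in J_T}\rho_t\,a_1^*(t)\,\mathbf 1\{z_1(t)\le z_1(T)\}.$$
This variable has expectation at most $\mathbb E\hat z_1(T)+C\eta\,\mathbb Ez_1(T)=o(1)$. We can thus choose $T_k$ so that player 2 plays 1 throughout $J_{T_k}$ with probability at least $1/2$.

With probability at least $1/2$, this happens for infinitely many $k$. Then $\limsup z_2(t)\ge\eta/(1+\eta)>\delta$. But every equilibrium of $\Gamma_\delta^-$ has $z_2\le\delta$. ∎

**Lemma 6.** *Let $\rho_t$ be nonincreasing, with $\sum\rho_t=\infty$ and $\liminf t\rho_t<\infty$. Then there is $\delta\in(0,1/2)$ such that, in each of $\Gamma_\delta^+$ and $\Gamma_\delta^-$, some exact CESFP process does not learn.*

*Proof.* Choose $C\ge1$ such that $T\rho_T\le C$ for infinitely many $T$, and call these $T$ admissible. Put $\delta_0=(1-e^{-4C})/2>1/4$, and fix $\delta_0<\delta_1<\delta_2<\delta<1/2$.

Consider the following script, for admissible times with $T_{k+1}>2T_k$. Player 1 always plays 0. Player 2 plays 1 precisely in the rounds of $\bigcup_k(T_k,2T_k]$. Under the script $\hat z_1\equiv0$, so player 2 always maximizes. Player 1 maximizes as long as
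$$\hat z_2(t)\le\delta(1-P_{t,0}).\tag{13}$$
Let the players follow the script until (13) first fails, and choose any maximizers afterwards. This is an exact process.

If (13) never fails, then $z_2(2T_k)\ge1/2$ for all $k$. Player 1 can then gain at least $1/2-\delta$ at each $q(2T_k)$, so $q(t)$ does not approach $NE$. It suffices to show that this event can be given positive probability.

Fix $T_1,\dots,T_{k-1}$, let $T_k=T\to\infty$ through admissible values, and omit later intervals from the script. For $t>T$,
$$z_2(t)\le(1+o(1))\min\{1/2,\,T/t\},\qquad\hat z_2(t)\le\hat z_2(T)+Z_t,$$
where $Z_t=\sum_{s>T}w_{t,s}a_2^*(s)$. Both $\mathbb E\hat z_2(T)$ and $P_{T,0}$ tend to zero.

The means $m_t=\mathbb EZ_t$ satisfy $m_T=0$ and $m_t=(1-\rho_t)m_{t-1}+\rho_tz_2(t)$. For $t\le4T$, we have $P_{t,T}\ge(1-C/T)^{3T}\ge e^{-4C}$, so $m_t\le\delta_0+o(1)$. For $t>4T$, we have $z_2(t)\le1/4+o(1)$, so the same bound persists.

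The terms of $Z_t$ are independent and lie in $[0,C/T]$. With $x=m_t/\delta_1$, Chernoff's bound gives
$$\mathbb P(Z_t\ge\delta_1)\le(xe^{1-x})^{\delta_1T/C}=o(1)\,m_t^2 .$$
This is uniform in $t$, because $x$ stays below a constant less than one. By convexity, $m_t^2\le(1-\rho_t)m_{t-1}^2+\rho_tz_2(t)^2$. Summing gives
$$\sum_{t>T}\rho_tm_{t-1}^2\le\sum_{t>T}\rho_tz_2(t)^2\le4C.$$
Therefore $\mathbb E\sum_{t>T}\rho_t\mathbf 1\{Z_{t-1}\ge\delta_1\}=o(1)$.

Since $Z_t-Z_{t-1}\le\rho_t\le C/T$, this random sum is at least $\delta_2-\delta_1-C/T$ whenever $\sup_tZ_t>\delta_2$. Hence $\mathbb P(\sup_tZ_t>\delta_2)\to0$.

We can thus choose $T_k$ so that (13) fails in $(T_k,T_{k+1}]$ with probability at most $2^{-k-1}$, whatever $T_{k+1}$ is. It cannot fail for $t\le T_1$. So it holds forever with probability at least $1/2$. ∎
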